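# Tight Bounds on What Packing Density Guarantees for Lattice-Based Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the packing density of a lattice says about its quality as a locality-sensitive hash function. We consider the scheme of Andoni and Indyk, which applies a Gaussian projection into $\mathbb R^t$ and rounds to the closest point of a randomly shifted lattice, used at its best scale. Fix an approximation factor $c>1$ and $0\le\alpha<1$, and let $t\to\infty$. We show that every lattice with Hermite invariant at least $t^\alpha$ has exponent at most $c^{-2/(2-\alpha)}+o(1)$, and we construct explicit lattices for which this is tight. In particular, every family of lattices with Hermite invariant $t^{1-o(1)}$ attains the optimal exponent $1/c^2+o(1)$, which was previously proved for randomly chosen lattices. No smaller power of $t$ guarantees this. Finally, among lattices whose Hermite invariant is within a constant factor of the largest possible, the worst-case gap to $1/c^2$ is $1/\log^{\Theta(1)}t$.

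## 1. Introduction

In the *$c$-approximate near neighbor* problem we preprocess $n$ points of $\mathbb R^d$ so that, whenever a query lies within distance 1 of a data point, we can quickly find a data point within distance $c$ of it. A standard tool for large $d$ is *locality-sensitive hashing (LSH)* [10]. Suppose that a random hash function makes near pairs collide with probability at least $p_1$, and far pairs with probability at most $p_2$. Then queries take time roughly $n^\rho$, where $\rho=\ln(1/p_1)/\ln(1/p_2)$.

In Euclidean space, projecting onto a line gives $\rho$ slightly below $1/c$ [7]. Andoni and Indyk [1] reached $1/c^2+o(1)$ by projecting into $\mathbb R^t$ and carving that space into balls. This is optimal for hash functions chosen independently of the data [15, 18], although data-dependent methods do better [2].

Ball carving is slow to evaluate, so [1] also proposed partitioning $\mathbb R^t$ into the Voronoi cells of a lattice. As a rule of thumb they suggested choosing a lattice that gives a dense sphere packing, expecting it to distinguish near pairs from far pairs more sharply [1, Appendix B.1]. This led them to the Leech lattice, whose exponent they estimated by simulation. Other lattices have since been tried experimentally (e.g., [11]).

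The closest work to ours is by Chandrasekaran, Dadush, Gandikota and Grigorescu [5]. By averaging over random lattices, they proved that lattices with exponent $1/c^2+t^{-\Omega(1)}$ exist. Their argument does not tell whether a given lattice is good. They remark that even a Voronoi cell within a factor of 2 of a ball does not appear to be enough for the required estimates.

It is therefore natural to ask whether the rule of thumb is a theorem. Which exponent does a given density guarantee?

**Our results.** We answer this question for every polynomial order of density. We measure density by the *Hermite invariant*
$$\gamma(\Lambda)=\lambda(\Lambda)^2/\det(\Lambda)^{2/t},$$
where $\lambda(\Lambda)$ is the length of a shortest nonzero vector. In each dimension, the packing density is an increasing function of $\gamma$. The grid $\mathbb Z^t$ has $\gamma=1$, and the largest possible value is $\gamma_t=\Theta(t)$. Let $\rho_\Lambda(c)$ be the exponent of $\Lambda$ under Gaussian projection and exact decoding, optimized over the scale of the lattice. We prove that, for all fixed $c>1$ and $0\le\alpha<1$,
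$$\lim_{t\to\infty}\ \sup\{\rho_\Lambda(c):\Lambda\subset\mathbb R^t,\ \gamma(\Lambda)\ge t^\alpha\}\;=\;c^{-2/(2-\alpha)}.\tag{1}$$
Thus the guarantee moves from $1/c$ to $1/c^2$ as $\alpha$ goes from 0 to 1.

The upper bound (Theorem 3.3) is an explicit inequality for each individual lattice. It gives exponent $1/c^2+o(1)$ whenever $\gamma=t^{1-o(1)}$. This covers the densest lattices, the classical explicit families of [3, 13], and all lattices whose Voronoi cell is within a factor $t^{o(1)}$ of a ball. If $\gamma=\Omega(t)$, the gap to $1/c^2$ is $O(1/\log t)$ for fixed $c$, and the exponent is $O(1/c^2)$ for all $c\le\sqrt t$. For the Barnes–Wall lattices, which have $\gamma=\sqrt{t/2}$, the bound is $c^{-4/3}+o(1)$.

The lower bound (Theorem 4.7) is our main construction. The lattices are explicit, and each one satisfies the bound at all scales and for all $c$ simultaneously. They show that a much denser lattice can be a strictly worse hash function. Indeed, an orthogonal sum of copies of a densest lattice of dimension about $\log t$ has $\gamma=O(\log t)$ and exponent $1/c^2+o(1)$. Our lattices with $\gamma\ge t^{0.99}$ have exponent bounded away from $1/c^2$.

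Finally, we show that the slow convergence in the upper bound is unavoidable. There are lattices with $\gamma=(1-o(1))\gamma_t$ whose exponent is at least $1/c^2+\Omega(1/\log^8t)$ (Theorem B.1). So if all we know is that $\gamma=\Omega(t)$, the dimension needed to guarantee a gap of $\eta$ is $\exp(\eta^{-\Theta(1)})$. The lattices of [5] need only dimension polynomial in $1/\eta$.

We do not determine the exact power of the logarithm in this last result. Our bounds also do not address the cost of decoding, and they are too coarse to evaluate the Leech lattice itself.

| Paper | Lattices in $\mathbb R^t$ | Exponent | Comments |
|---|---|---|---|
| [7] | $\mathbb Z^t$ | $<1/c$ | about $0.45$ for $c=2$ |
| [1] | Leech, $t=24$ | $\le0.37$ for $c=2$ | simulation, approximate decoder |
| [18] | all | $\ge1/c^2$ | |
| [5] | some | $\le1/c^2+t^{-\Omega(1)}$ | probabilistic |
| here | all with $\gamma\ge t^\alpha$ | $\le c^{-2/(2-\alpha)}+O(1/\log t)$ | $0\le\alpha\le1$ |
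| here | some with $\gamma\ge t^\alpha$ | $\ge c^{-2/(2-\alpha)}-o(1)$ | explicit, $0\le\alpha<1$ |
| here | some with $\gamma=(1-o(1))\gamma_t$ | $\ge1/c^2+\Omega(1/\log^8t)$ | |

**Figure 1.** Bounds on the exponent of lattice-based LSH, for fixed $c>1$.

### 1.1. Techniques

Let $e^{-\varphi(s)}$ be the probability that a random point of a Voronoi cell stays in the cell under Gaussian noise of variance $s$. The exponent is the infimum of $\varphi(s)/\varphi(c^2s)$. A lattice is therefore good if $\varphi$ grows quickly *somewhere*, and bad only if $\varphi$ grows slowly *everywhere*.

For the upper bound we never estimate $\varphi$ precisely. The minimum distance controls the surface area of the cell, which shows that $\varphi=O(1)$ at one scale. The determinant shows that $\varphi=\Omega(t)$ at a scale $t^2/\gamma$ times larger. Somewhere in between, $\varphi$ must grow at least like $s^\beta$, where $\beta=1/(2-\alpha)$. We also use the concavity of $\varphi$, which is the Euclidean form of the observation behind the lower bound of O'Donnell, Wu and Zhou [18]. The surface area estimate is standard; see [12, 16, 17] for work on lattice tiles of small surface area.

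**The construction.** For the lower bound we must spread the growth of $\varphi$ evenly over all scales, without creating short vectors. We use sublattices of $\mathbb Z^k$ defined by BCH parity checks, following Construction D′ of Barnes and Sloane [3, 6]. The key observation is that such a sublattice can have squared minimum distance $m$, while its function $\varphi$ differs from that of $\mathbb Z^k$ by only $O(m\log^2k)$ at all scales. In other words, it packs like a good lattice, but above a certain noise level it hashes like the grid.

We prove this by covering the Voronoi cell with few unit cubes, using Olson's theorem on zero-sum sequences [19]. The exchange argument is in the spirit of Gomory's for integer programs [8].

An orthogonal sum of these lattices has $\varphi$ proportional to $s^\beta$ over the relevant range, up to polylogarithmic factors. This is not yet enough, since even a constant-factor fluctuation could create a good scale. We remove the fluctuations by summing many slightly dilated copies of the lattice. This step is a lattice version of a familiar smoothing device for functions of regular growth (cf. [4]).

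## 2. Preliminaries

### 2.1. Notation

All lattices have full rank. The *Voronoi cell* $V=V(\Lambda)$ is the set of points at least as close to $0$ as to any other point of $\Lambda$. It is a convex polytope of volume $\det\Lambda$, and it contains the ball of radius $\lambda(\Lambda)/2$ around $0$. We write $\Lambda\oplus\Lambda'$ for the orthogonal sum. Its Voronoi cell is $V(\Lambda)\times V(\Lambda')$, and its minimum distance is $\min(\lambda(\Lambda),\lambda(\Lambda'))$. We use Minkowski's bound $\gamma_t\le t$ (see [6]).

The letter $G$ denotes a standard Gaussian vector. For bounded measurable $E,F\subset\mathbb R^t$ and $s>0$, let
$$\langle E,F\rangle_s=\int_E\int_F\frac{e^{-\|x-y\|^2/2s}}{(2\pi s)^{t/2}}\,dx\,dy=\int_{\mathbb R^t}\widehat{1_E}(\xi)\,\overline{\widehat{1_F}(\xi)}\,e^{-2\pi^2s\|\xi\|^2}d\xi.\tag{2}$$
From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise.

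### 2.2. Lattice-based hashing

We recall the family of [1, Appendix B.1], in the version that uses a random projection. Fix a lattice $\Lambda\subset\mathbb R^t$ and a scale $w>0$. Choose a $t\times d$ matrix $A$ with independent $N(0,1/t)$ entries, and an independent shift $T$ uniform in $V(w\Lambda)$. The hash value of $x\in\mathbb R^d$ is the point of $w\Lambda$ closest to $Ax+T$.

Modulo $w\Lambda$, the point $Ax+T$ is uniform and independent of $A$. Hence two points at distance $r$ collide with probability $p_\Lambda(r^2/(tw^2))$, where, for $X$ uniform in $V$,
$$p_\Lambda(s)=\Pr[X+\sqrt s\,G\in V]=\frac{\langle V,V\rangle_s}{\det\Lambda}.$$
By (2), $p_\Lambda$ is decreasing. So $p_1=p_\Lambda(s)$ and $p_2=p_\Lambda(c^2s)$, with $s=1/(tw^2)$.

**Definition 2.1.** The *profile* of $\Lambda$ is $\varphi_\Lambda(s)=\ln(1/p_\Lambda(s))$. Its *exponent* is
$$\rho_\Lambda(c)=\inf_{s>0}\frac{\varphi_\Lambda(s)}{\varphi_\Lambda(c^2s)}.$$

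We need two elementary facts, whose proofs are in Appendix A.

**Fact 2.2.** *Let $\Lambda\subset\mathbb R^t$ be a lattice with profile $\varphi$.*

*(a) The function $\varphi$ is smooth, strictly increasing and strictly concave on $(0,\infty)$, and $\varphi(0^+)=0$. In particular, $s\varphi'(s)\le\varphi(s)$, and $\varphi(as)<a\varphi(s)$ for $a>1$.*

*(b) We have $\varphi_{a\Lambda}(s)=\varphi_\Lambda(s/a^2)$ and $\varphi_{\Lambda\oplus\Lambda'}=\varphi_\Lambda+\varphi_{\Lambda'}$.*

*(c) For $a\ge1$, we have $\varphi(as)\le\varphi(s)+\frac t2\ln a$.*

Let $z=\varphi_{\mathbb Z}$, so that the profile of $\mathbb Z^k$ is $kz$.

**Fact 2.3.** *There is a constant $\kappa\in(0,1]$ such that, for all $s>0$,*
$$\kappa\ln(1+\sqrt s)\le z(s)\le\kappa^{-1}\ln(1+\sqrt s).$$
*For every $c>1$ there is $\delta_c\in(0,1]$ such that $c^2z(s)-z(c^2s)\ge\delta_cz(s)$ for all $s>0$.*

## 3. Upper bound

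We first bound the profile from above in terms of the minimum distance.

**Lemma 3.1.** *Let $\Lambda\subset\mathbb R^t$ be a lattice, let $s>0$, and put $y=t\sqrt s/\lambda(\Lambda)$. Then $\varphi_\Lambda(s)\le(\ln5)\max(y,y^2)$.*

*Proof.* Let $S$ be the surface area of $V$, and write $\lambda=\lambda(\Lambda)$. Split $V$ into cones over its facets, with apex $0$. Each cone has height at least $\lambda/2$, so $\det\Lambda\ge S\lambda/(2t)$.

If $x\in V$ and $x+v\notin V$, the segment between these points leaves $V$ through a facet $F$ whose outer unit normal $n_F$ satisfies $n_F\cdot v>0$. So the set of such $x$ has volume at most $\sum_F\mathrm{area}(F)\max(n_F\cdot v,0)$. Taking $v=\sqrt s\,G$ and averaging, we get
$$1-p_\Lambda(s)\le\frac S{\det\Lambda}\sqrt{\frac s{2\pi}}\le\sqrt{\frac2\pi}\,y\le\frac45\,y.$$
For $y\le1$, convexity gives $-\ln(1-\frac45y)\le y\ln5$. For $y>1$, Fact 2.2(a) gives $\varphi_\Lambda(s)\le y^2\varphi_\Lambda(s/y^2)\le y^2\ln5$. □

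Next we bound it from below in terms of the determinant.

**Lemma 3.2.** *For every lattice $\Lambda\subset\mathbb R^t$, we have $\varphi_\Lambda\big((\det\Lambda)^{2/t}\big)\ge\frac t2\ln(2\pi)$.*

*Proof.* The density of $X+\sqrt s\,G$ is at most $(2\pi s)^{-t/2}$. Hence $p_\Lambda(s)\le(2\pi s)^{-t/2}\det\Lambda$. □

**Theorem 3.3.** *Let $\Lambda\subset\mathbb R^t$ have Hermite invariant $\gamma$, and let $1<c\le t/\sqrt\gamma$. Then*
$$\rho_\Lambda(c)\le\frac1{c^2}\left(\frac{2t}\gamma\right)^{1/N},\qquad\text{where } N=\left\lfloor\frac{\ln(t^2/\gamma)}{\ln c^2}\right\rfloor.$$
*In particular, if $t\ge c^2$ and $\gamma\ge t^\alpha$ for some $\alpha\in[0,1]$, then $\rho_\Lambda(c)\le c^{-2/(2-\alpha)}+O_c(1/\ln t)$.*

*Proof.* Write $\varphi=\varphi_\Lambda$. Let $s_i=c^{2i}\lambda(\Lambda)^2/t^2$ and $s^*=(\det\Lambda)^{2/t}$. Then $N\ge1$ and $s_N/s^*=c^{2N}\gamma/t^2\le1$. Lemma 3.1 gives $\varphi(s_0)\le\ln5$. Fact 2.2(a) and Lemma 3.2 give
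$$\varphi(s_N)\ge\frac{s_N}{s^*}\,\varphi(s^*)\ge\frac{c^{2N}\gamma\ln(2\pi)}{2t}.$$
Since $5<2\pi$,
$$\prod_{i=0}^{N-1}\frac{\varphi(s_i)}{\varphi(c^2s_i)}=\frac{\varphi(s_0)}{\varphi(s_N)}\le\frac{2t}{\gamma\,c^{2N}}.$$
The smallest factor is at most the geometric mean, which proves the first claim.

For the second claim, write $\gamma=t^a$, where $\alpha\le a\le1$. Then $c\le\sqrt t\le t/\sqrt\gamma$, and $N=(2-a)\ln t/\ln c^2-O(1)$. Therefore
$$\frac{\ln(2t/\gamma)}N=\frac{1-a}{2-a}\ln c^2+O_c(1/\ln t).$$
The bound becomes $c^{-2/(2-a)}+O_c(1/\ln t)$, and $c^{-2/(2-a)}\le c^{-2/(2-\alpha)}$. □

The proof also locates a scale that achieves the bound: it is one of $s_0,\dots,s_{N-1}$. By Lemma 3.1, each of these has $p_1\ge5^{-t^2/\gamma}$.

## 4. Main construction

We now show that Theorem 3.3 is tight. Throughout this section, $\alpha\in[0,1]$ and $\beta=1/(2-\alpha)\in[\frac12,1]$. Our goal is a lattice with $\gamma\ge t^{\alpha-o(1)}$ whose profile satisfies $s\varphi'(s)\le(\beta+o(1))\varphi(s)$ for every $s>0$.

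### 4.1. The lattice family

**Blocks.** Let $\ell\ge2$ and $\ell\le k<2^\ell$ be integers. Fix distinct nonzero elements $a_1,\dots,a_k$ of $\mathbb F_{2^\ell}$. For an integer $r\ge1$, let $H_r$ be the $r\ell\times k$ zero-one matrix whose $i$-th column lists $a_i,a_i^2,\dots,a_i^r$ in a fixed basis over $\mathbb F_2$. By the Vandermonde determinant, any $r$ or fewer columns of $H_r$ are linearly independent modulo 2.

We regard $H_r$ as an integer matrix. For $m=4^J$ with $J\ge0$, define
$$B_m=\{v\in\mathbb Z^k:\ H_{m/4^j}\,v\equiv0\pmod{2^{j+1}}\ \text{ for }0\le j<J\}.$$
In particular, $B_1=\mathbb Z^k$. Let $\mathcal M$ be the set of powers of 4 in $[1,k/\ell]$, and let $M$ be its largest element. Then $|\mathcal M|\le\ell$ and $M>k/(4\ell)$.

**Coarse lattice.** The lattice $\Gamma$ is an orthogonal sum of $\ell^2$ scaled blocks. It contains one copy of $m^{-\alpha/2}B_m$ for each $m\in\mathcal M\setminus\{M\}$, and all its remaining blocks are copies of $M^{-\alpha/2}B_M$. Roughly speaking, the block with index $m$ governs the scales where the profile is about $m$. The repeated block keeps the determinant small.

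**Final lattice.** The final lattice is a sum of dilated copies of $\Gamma$, padded to dimension exactly $t$. It is described in Figure 2, where $C$ is the absolute constant of Lemma 4.5.

> **Constructing $\Lambda\subset\mathbb R^t$, given $\alpha$ and a large $t$**
>
> 1. Set $\ell=\lceil\log_2(t+1)\rceil$, $\epsilon=\sqrt{\ln\ln t/\ln t}$ and $K=C\ell^6$.
> 2. Set $N=\lceil\epsilon^{-2}\ln(K/\epsilon^2)\rceil$, and $\nu_i=\lceil\epsilon^{-2}e^{\epsilon(\beta+\epsilon)i}\rceil$ for $0\le i\le N$.
> 3. Set $b=\ell^2\sum_i\nu_i$ and $k=\lfloor t/b\rfloor$. Build $\Gamma$ with parameters $\ell,k,\alpha$.
> 4. Let $\Gamma'$ be the orthogonal sum, over $0\le i\le N$, of $\nu_i$ copies of $e^{\epsilon i/2}\Gamma$.
> 5. Return $\Lambda=\Gamma'\oplus\mathbb Z^{t-bk}$.

**Figure 2.** A lattice with Hermite invariant at least $t^{\alpha-o(1)}$ and exponent at least $c^{-2/(2-\alpha)-o(1)}$.

### 4.2. Analysis of the blocks

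The block $B_m$ is the kernel of a homomorphism
$$\sigma:\mathbb Z^k\to\mathcal G=\bigoplus_{0\le j<J}(\mathbb Z/2^{j+1}\mathbb Z)^{\ell m/4^j}.$$
Let $D$ be the sum of $q-1$ over the cyclic factors $\mathbb Z/q\mathbb Z$ of $\mathcal G$. Then
$$\log_2|\mathcal G|\le D=\sum_{0\le j<J}(2^{j+1}-1)\frac{\ell m}{4^j}\le4\ell m.\tag{3}$$
We begin with the standard packing estimate for this construction.

**Lemma 4.1.** *We have $\lambda(B_m)^2\ge m$ and $1\le\det B_m\le2^{4\ell m}$.*

*Proof.* The determinant is the index of $B_m$ in $\mathbb Z^k$, which is at most $|\mathcal G|$.

Write a nonzero $v\in B_m$ as $2^jv'$, where $v'\in\mathbb Z^k$ has an odd entry. If $j\ge J$, then $\|v\|^2\ge4^J=m$. Otherwise $H_{m/4^j}\,v'\equiv0\pmod2$. Then $v'$ has more than $m/4^j$ odd entries, and again $\|v\|^2\ge m$. □

Although its minimum distance is large, $B_m$ has a Voronoi cell that is close to the cube $Q=[-\frac12,\frac12]^k$. To prove this we use the following theorem.

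**Fact 2.4 (Olson [19]).** *Let $p$ be a prime. Every sequence of more than $\sum_i(p^{e_i}-1)$ elements of $\bigoplus_i\mathbb Z/p^{e_i}\mathbb Z$, with repetitions allowed, has a nonempty subsequence whose sum is zero.*

**Lemma 4.2.** *We have*
$$Q\subseteq V(B_m)\subseteq\bigcup_{a\in\mathbb Z^k,\ \|a\|_1\le4\ell m}(a+Q).$$

*Proof.* The first inclusion holds because $B_m\subseteq\mathbb Z^k$ and $Q=V(\mathbb Z^k)$.

For the second, take $x\in V(B_m)$. Let $a_i$ be the integer closest to $x_i$, with ties broken toward zero. Then $x\in a+Q$. Moreover, if $a_i\ne0$, then $x_i$ has the sign of $a_i$ and $|x_i|>|a_i|-\frac12$.

Suppose that $\|a\|_1>D$. Write $a$ as a sum of $\|a\|_1$ signed coordinate vectors, and apply Olson's theorem to their images under $\sigma$. We obtain a nonzero $v\in B_m$ such that each $v_i$ lies between $0$ and $a_i$. Whenever $v_i\ne0$, the numbers $x_i$ and $v_i$ have the same sign, and
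$$|x_i|>|v_i|-\tfrac12\ge\tfrac12|v_i|.$$
It follows that $2\,x\cdot v>\|v\|^2$, that is, $\|x-v\|<\|x\|$. This contradicts $x\in V(B_m)$. Hence $\|a\|_1\le D\le4\ell m$, by (3). □

The next lemma is the central step of the construction. Define
$$e_m=\sup_{s>0}|\varphi_{B_m}(s)-kz(s)|,$$
and note that $e_1=0$.

**Lemma 4.3.** *We have $e_m\le12\ell^2m$.*

*Proof.* An integer vector $a$ with $\|a\|_1\le4\ell m$ is a sum of $4\ell m$ terms, each of which is zero or a signed coordinate vector. So the number $U$ of cubes in Lemma 4.2 satisfies
$$U\le(2k+1)^{4\ell m}\le2^{8\ell^2m}.$$
By (2) and the Cauchy–Schwarz inequality, $\langle a+Q,a'+Q\rangle_s\le\langle Q,Q\rangle_s=e^{-kz(s)}$ for all $a,a'$. The form $\langle\cdot,\cdot\rangle_s$ is also monotone under inclusion. For $V=V(B_m)$, Lemma 4.2 therefore gives
$$e^{-kz(s)}\le\langle V,V\rangle_s\le U^2e^{-kz(s)}.$$
Since $\varphi_{B_m}(s)=\ln\det B_m-\ln\langle V,V\rangle_s$, Lemma 4.1 yields
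$$-16(\ln2)\,\ell^2m\le\varphi_{B_m}(s)-kz(s)\le4(\ln2)\,\ell m.$$
Finally, $16\ln2<12$. □

### 4.3. Analysis of the coarse lattice

It is convenient to replace $s$ by the variable $u=(k^2s)^\beta$. The profile of $m^{-\alpha/2}B_m$ at $s$ is $\varphi_{B_m}(m^\alpha s)$, and
$$k\sqrt{m^\alpha s}=u\,(m/u)^{\alpha/2}.\tag{4}$$
We compare these profiles with the function
$$g(u)=\begin{cases}u^{1-\alpha/2},&0<u\le1,\\ u,&1\le u\le k,\\ k\,(1+\ln(u/k)),&u\ge k.\end{cases}$$
Note that $g(u)/u$ is non-increasing. The next lemma shows that no block is far above $g$, and that at every scale some block is not far below it.

**Lemma 4.4.** *Let $s>0$ and $u=(k^2s)^\beta$.*

*(a) Every $m\in\mathcal M$ satisfies $\varphi_{B_m}(m^\alpha s)=O(\ell^2g(u))$.*

*(b) If $\ell\le L\le\sqrt k$, then some $m\in\mathcal M$ satisfies*
$$kz(m^\alpha s)\ge\frac{\kappa\,g(u)}{8L}\qquad\text{and}\qquad e_m\le\frac{12\ell^2g(u)}{L^2}.$$

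*Proof.* (a) Apply Lemma 3.1 to $B_m$ with variance $m^\alpha s$. By Lemma 4.1 and (4), the parameter $y$ of that lemma satisfies $y^2\le m^{\alpha-1}u^{2-\alpha}$.

If $u\le1$, then $y\le g(u)\le1$. If $1\le u\le m$, then $y^2\le u(u/m)^{1-\alpha}\le u$, so $\max(y,y^2)\le u=g(u)$. In both cases the profile is at most $2g(u)$.

If $u\ge m$, then (4) gives $\sqrt{m^\alpha s}\le u/k$. By Lemma 4.3 and Fact 2.3,
$$\varphi_{B_m}(m^\alpha s)\le\kappa^{-1}k\ln(1+u/k)+12\ell^2m.$$
Here $k\ln(1+u/k)\le g(u)$ and $m\le\min(u,k)\le g(u)$, which proves the claim.

(b) Suppose first that $u<L^2$. Take $m=1$, so that $e_m=0$. We have $k\sqrt s=u^{1-\alpha/2}\le\max(1,u)\le k$, so $s\le1$. Fact 2.3 then gives
$$kz(s)\ge\kappa(\ln2)\,u^{1-\alpha/2}.$$
If $u\le1$, then $u^{1-\alpha/2}=g(u)$. If $1\le u<L^2$, then $u^{1-\alpha/2}\ge\sqrt u\ge g(u)/L$. Either way the claim follows.

Suppose now that $u\ge L^2$. Put $v=\min(u,k)$, so that $L^2\le v\le g(u)$. Let $m$ be the power of 4 with
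$$\frac v{4L^2}<m\le\frac v{L^2}.$$
Then $m\in\mathcal M$, and Lemma 4.3 gives the bound on $e_m$.

Since $m\le u$ and $\alpha\le1$, equation (4) gives $k\sqrt{m^\alpha s}\ge\sqrt{um}\ge\sqrt{uv}/(2L)$. We use Fact 2.3 and the inequality $\ln(1+\theta x)\ge\theta\ln(1+x)$, valid for $0\le\theta\le1$, to obtain
$$kz(m^\alpha s)\ge\frac\kappa{2L}\cdot k\ln\Big(1+\frac{\sqrt{uv}}k\Big).$$
It remains to check that the last factor is at least $g(u)/4$. For $u\le k$ it equals $k\ln(1+u/k)\ge u\ln2$. For $u\ge k$ it equals
$$k\ln\big(1+\sqrt{u/k}\big)\ge k\big(\ln2+\tfrac14\ln(u/k)\big),$$
because $1+x\ge2\sqrt x$. □

**Lemma 4.5.** *There is an absolute constant $C\ge1$ such that, if $C\ell^4\le k<2^\ell$, the lattice $\Gamma\subset\mathbb R^{\ell^2k}$ satisfies*
$$\lambda(\Gamma)=1,\qquad(\det\Gamma)^{2/(\ell^2k)}\le C\ell\,k^{-\alpha},$$
*and*
$$\varphi_\Gamma(as)\le C\ell^6a^\beta\varphi_\Gamma(s)\qquad\text{for all }a\ge1,\ s>0.$$

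*Proof.* By Lemma 4.1, the block $m^{-\alpha/2}B_m$ has squared minimum distance at least $m^{1-\alpha}\ge1$. The block $\mathbb Z^k$ has minimum distance exactly 1. So $\lambda(\Gamma)=1$.

Since $m\le k/\ell$, the same lemma gives
$$\det(m^{-\alpha/2}B_m)^{2/k}\le256\,m^{-\alpha}.\tag{5}$$
At most a $1/\ell$ fraction of the blocks have $m\ne M$. Taking the geometric mean of (5) over all blocks, and using $k/(4\ell)<M<2^\ell$, we get
$$(\det\Gamma)^{2/(\ell^2k)}\le256\,M^{-\alpha(1-1/\ell)}\le512\,M^{-\alpha}\le2048\,\ell\,k^{-\alpha}.$$

We turn to the profile. Summing Lemma 4.4(a) over the $\ell^2$ blocks gives $\varphi_\Gamma(s)=O(\ell^4g(u))$. Next, apply Lemma 4.4(b) with $L=192\ell^2/\kappa$, which is at most $\sqrt k$ if $C$ is large enough. For the resulting $m$,
$$\varphi_\Gamma(s)\ge kz(m^\alpha s)-e_m\ge\frac{\kappa\,g(u)}{16L}=\Omega(g(u)/\ell^2).$$
Multiplying $s$ by $a$ multiplies $u$ by $a^\beta$, and $g(a^\beta u)\le a^\beta g(u)$. The last claim follows. □

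### 4.4. Analysis of the final lattice

For constant $c$, the factor $C\ell^6$ in Lemma 4.5 would make the resulting bound on the exponent useless. The following lemma, which applies to any lattice, removes this factor.

**Lemma 4.6.** *Let $K\ge1$ and $0<\epsilon\le\frac12$. Let $\Gamma$ be a lattice with $\varphi_\Gamma(as)\le Ka^\beta\varphi_\Gamma(s)$ for all $a\ge1$ and $s>0$. Define $N$, $\nu_i$ and $\Gamma'$ as in steps 2 and 4 of Figure 2. Then the profile $\Phi$ of $\Gamma'$ satisfies*
$$s\Phi'(s)\le(\beta+10\epsilon)\,\Phi(s)\qquad\text{for all }s>0.$$
*Moreover, $e^{\epsilon N}$ and $\sum_i\nu_i$ are at most $(K/\epsilon)^{O(1/\epsilon)}$.*

*Proof.* Write $\varphi=\varphi_\Gamma$, $q=e^\epsilon$ and $\theta=q^{\beta+\epsilon}$. Then $\nu_i=\lceil\epsilon^{-2}\theta^i\rceil$, and
$$\Phi(s)=\sum_{i=0}^N\nu_i\,\varphi(s/q^i).$$
Since $\nu_i\ge\epsilon^{-2}$, we have $\nu_{i+1}\le\theta\nu_i+1\le(\theta+\epsilon^2)\nu_i$. Shifting the index of summation gives
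$$\Phi(qs)=\nu_0\varphi(qs)+\sum_{i=0}^{N-1}\nu_{i+1}\varphi(s/q^i)\le\nu_0\varphi(qs)+(\theta+\epsilon^2)\Phi(s).\tag{6}$$

We charge the term $\nu_0\varphi(qs)$ to the last summand of $\Phi(s)$. By Fact 2.2(a) and the hypothesis,
$$\varphi(qs)\le2\varphi(s)\le2Kq^{\beta N}\varphi(s/q^N).$$
Also $\nu_0\le2\epsilon^{-2}$, while the choice of $N$ gives $\nu_N\ge\epsilon^{-2}q^{\beta N}e^{\epsilon^2N}\ge\epsilon^{-4}Kq^{\beta N}$. Hence
$$\nu_0\varphi(qs)\le4\epsilon^2\nu_N\,\varphi(s/q^N)\le4\epsilon^2\Phi(s).$$
Substituting this into (6), we obtain, for all $s>0$,
$$\Phi(qs)\le(\theta+5\epsilon^2)\Phi(s)\le e^{\epsilon(\beta+6\epsilon)}\Phi(s).$$

The function $\ln\Phi$ is concave, because $\Phi$ is concave and positive. So its derivative at $s$ is at most the slope of its chord over $[s/q,s]$. This gives
$$\frac{s\Phi'(s)}{\Phi(s)}\le\frac{\epsilon(\beta+6\epsilon)}{1-e^{-\epsilon}}\le(1+\epsilon)(\beta+6\epsilon)\le\beta+10\epsilon.$$

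Finally, $q^N\le2(K/\epsilon^2)^{1/\epsilon}$ and $\sum_i\nu_i\le2(N+1)\epsilon^{-2}q^{2N}$. □

**Theorem 4.7.** *For every sufficiently large $t$ and every $\alpha\in[0,1]$, the lattice $\Lambda\subset\mathbb R^t$ of Figure 2 satisfies*
$$\gamma(\Lambda)\ge t^{\alpha-O(\epsilon)}\qquad\text{and}\qquad\rho_\Lambda(c)\ge c^{-2/(2-\alpha)-22\epsilon}\quad\text{for all }c>1,$$
*where $\epsilon=\sqrt{\ln\ln t/\ln t}$. Consequently, (1) holds for all fixed $c>1$ and $0\le\alpha<1$.*

*Proof.* We have
$$(K/\epsilon)^{O(1/\epsilon)}=\exp\big(O(\epsilon^{-1}\ln\ln t)\big)=t^{O(\epsilon)}.$$
The size bounds in Lemma 4.6 do not depend on $\Gamma$. They give $b=t^{O(\epsilon)}$, and hence $k=t^{1-O(\epsilon)}$. For large $t$, Lemma 4.5 therefore applies, and it supplies the hypothesis of Lemma 4.6.

Consider the density first. All dilation factors lie between $1$ and $e^{\epsilon N/2}$. So $\lambda(\Lambda)=1$, and
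$$(\det\Gamma')^{2/(bk)}\le e^{\epsilon N}\,C\ell\,k^{-\alpha}\le t^{-\alpha+O(\epsilon)}.$$
Since $\det\Lambda=\det\Gamma'$ and $1\ge bk/t\ge1-b/t\ge1-\epsilon$, we get $\gamma(\Lambda)\ge t^{\alpha-O(\epsilon)}$.

Now consider the exponent. The profile of $\Lambda$ is $\varphi_\Lambda=\Phi+jz$, where $j=t-bk<b\le\epsilon k$. The grid $\mathbb Z^k$ is a summand of $\Gamma'$, so $\Phi\ge kz$. By Lemma 4.6 and Fact 2.2(a),
$$s\varphi_\Lambda'(s)\le(\beta+10\epsilon)\Phi(s)+jz(s)\le(\beta+11\epsilon)\,\varphi_\Lambda(s).$$
Integrating $\varphi_\Lambda'/\varphi_\Lambda$ from $s$ to $c^2s$ gives $\varphi_\Lambda(c^2s)\le c^{2\beta+22\epsilon}\varphi_\Lambda(s)$ for every $s>0$. This is the claimed bound on $\rho_\Lambda(c)$.

To deduce (1), fix $\alpha<1$ and run the construction with $\alpha+C'\epsilon$ in place of $\alpha$, for a large absolute constant $C'$. For large $t$ this parameter is at most 1. The resulting lattice has $\gamma\ge t^\alpha$ and exponent at least $c^{-2/(2-\alpha)-O(\epsilon)}$. Theorem 3.3 gives the matching upper bound. □

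## A. Properties of the profile

*Proof of Fact 2.2.* By (2), we have $p_\Lambda(s)=\int e^{-2\pi^2s\|\xi\|^2}d\mu(\xi)$, where $d\mu=|\widehat{1_V}(\xi)|^2d\xi/\det\Lambda$. By Plancherel's theorem, $\mu$ is a probability measure. Hence $\varphi$ is smooth on $(0,\infty)$, and $\varphi(0^+)=0$.

Consider the probability measure proportional to $e^{-2\pi^2s\|\xi\|^2}d\mu$. Under this measure, $2\pi^2\|\xi\|^2$ has mean $\varphi'(s)$ and variance $-\varphi''(s)$. Both are positive, because the measure has a density. This proves (a).

Part (b) follows from $V(a\Lambda)=aV(\Lambda)$ and $V(\Lambda\oplus\Lambda')=V(\Lambda)\times V(\Lambda')$. For (c), the first expression in (2) shows that $s^{t/2}p_\Lambda(s)$ is non-decreasing in $s$. □

*Proof of Fact 2.3.* We have $p_{\mathbb Z}(s)=\mathbb E\max(1-\sqrt s\,|G|,0)$. Thus $z(s)\sim\sqrt{2s/\pi}$ as $s\to0$. As $s\to\infty$, we have $p_{\mathbb Z}(s)\sim(2\pi s)^{-1/2}$, so $z(s)\sim\frac12\ln s$. The positive continuous function $z(s)/\ln(1+\sqrt s)$ therefore has positive finite limits at both ends of $(0,\infty)$. This gives the first claim.

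The function $c^2-z(c^2s)/z(s)$ is continuous, and it is positive by Fact 2.2(a). Its limits at $0$ and $\infty$ are $c^2-c$ and $c^2-1$. So its infimum is positive. □

## B. Nearly densest lattices

For lattices with $\gamma=\Omega(t)$, Theorem 3.3 gives exponent $1/c^2+O_c(1/\ln t)$. Here we show that this error term cannot be made polynomially small, even if $\gamma=(1-o(1))\gamma_t$. The idea is to attach the blocks of Section 4 to a densest lattice. They occupy too few dimensions to affect the Hermite invariant noticeably, but at every scale one of them behaves like a grid.

**Theorem B.1.** *For every sufficiently large $t$ there is a lattice $\Lambda_t\subset\mathbb R^t$ with $\gamma(\Lambda_t)\ge(1-O(1/\ln t))\,\gamma_t$ such that the following holds. For every fixed $c>1$ and all $t$ large enough in terms of $c$,*
$$\rho_{\Lambda_t}(c)\ge\frac1{c^2}+\Omega_c\Big(\frac1{\ln^8t}\Big).$$

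*Proof.* Let $\ell=\lceil\log_2(t+1)\rceil$ and $k=\lfloor t/\ell^3\rfloor$. Define $B_m$ and $\mathcal M$ as in Section 4.1, and put $t'=t-|\mathcal M|k\ge(1-\ell^{-2})t$. Let $\Lambda^0\subset\mathbb R^{t'}$ be a lattice with Hermite invariant $\gamma_{t'}$ and minimum distance 1. Define
$$\Lambda=\Lambda_t=\Lambda^0\oplus\bigoplus_{m\in\mathcal M}m^{-1/2}B_m.$$

We first check the density. Lemma 4.1 gives $\lambda(\Lambda)=1$. By (5) with $\alpha=1$,
$$\gamma(\Lambda)\ge\gamma_{t'}^{\,t'/t}\cdot256^{-1/\ell^2}.$$
Mordell's inequality [14] states that $\gamma_r\le\gamma_{r-1}^{(r-1)/(r-2)}$ for $r\ge3$. Iterating it gives $\gamma_{t'}\ge\gamma_t^{(t'-1)/(t-1)}$. Since $1\le\gamma_t\le t$, we conclude that
$$\gamma(\Lambda)\ge\gamma_t^{\,1-O(1/\ell^2)}\cdot256^{-1/\ell^2}\ge(1-O(1/\ell))\,\gamma_t.$$

Next we bound the profile from above. We use the notation of Section 4.3 with $\alpha=\beta=1$. Thus $u=k^2s$, and $g(u)=\max(\sqrt u,u)$ for $u\le k$. Since $t\le2\ell^3k$, Lemma 3.1 gives
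$$\varphi_\Lambda(s)\le8\ell^6g(u)\tag{7}$$
for $u\le k$. For $u\ge k$, Fact 2.2(c) gives $\varphi_\Lambda(s)\le8\ell^6k+\frac t2\ln(u/k)$. So (7) holds for all $s>0$.

Finally, consider the quantity
$$\Delta_\Lambda(s)=c^2\varphi_\Lambda(s)-\varphi_\Lambda(c^2s).$$
By Fact 2.2, it is non-negative for every lattice and additive over orthogonal sums. Keeping only the summand $m^{-1/2}B_m$ and using Fact 2.3, we get, for each $m\in\mathcal M$,
$$\Delta_\Lambda(s)\ge\delta_c\,kz(ms)-(c^2+1)\,e_m.$$
Let $L=192(c^2+1)\ell^2/(\kappa\delta_c)$. For $t$ large in terms of $c$, we have $\ell\le L\le\sqrt k$. Choosing $m$ by Lemma 4.4(b) gives
$$\Delta_\Lambda(s)\ge\frac{\kappa\,\delta_c\,g(u)}{16L}=\Omega_c(g(u)/\ell^2).$$
Together with (7), this shows that for every $s>0$,
$$\frac{\varphi_\Lambda(s)}{\varphi_\Lambda(c^2s)}-\frac1{c^2}=\frac{\Delta_\Lambda(s)}{c^2\varphi_\Lambda(c^2s)}\ge\frac{\Delta_\Lambda(s)}{c^4\varphi_\Lambda(s)}=\Omega_c(\ell^{-8}).$$
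Taking the infimum over $s$ completes the proof. □
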